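# A Short Proof of the Asymptotic Optimality of Group Codes for Coded Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group code splits $k$ tasks among $L$ groups of workers and protects each share with its own MDS code. Kim, Sohn and Moon showed that, with a suitable split, its expected computing time asymptotically matches that of one MDS code across all $n$ workers. Their model has independent exponential completion times, a fixed number of groups with fixed speed parameters, and $k$ and the group sizes of order $n$. We give a short, self-contained proof under the same assumptions. It compares both codes with the deterministic time at which $k$ workers are expected to have finished. A leave-one-out count gives the lower bound, and memorylessness gives the upper bound. No limit theorem and no induction on $L$ is used. The bounds hold at finite $n$ and allow for integer rounding. They show that the ratio of the two expected times tends to one, and that every optimal split is within $o(n)$ of the proposed one.

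## I. Introduction

A distributed computation that waits for all its workers runs at the speed of the slowest. Coded computation removes this bottleneck: with an $(n,k)$ maximum distance separable (MDS) code, any $k$ of $n$ results determine a matrix product [2]. Decoding one long code is expensive, however, and real clusters consist of racks of different sizes and speeds.

Kim, Sohn and Moon [1] addressed both issues with the *group code*, which uses one short MDS code per group. Their main result [1, Theorem 3] identifies the asymptotically best division of the tasks. It also states that this division asymptotically loses no computing time against the long code. This paper gives a simpler proof of that result.

### A. Main Contributions

We work in the exponential model of [1]. Let $\tau$ be the time at which the expected number of finished workers is $k$. The allocation of [1] gives each group as many tasks as it is expected to finish by time $\tau$. The proof then consists of two observations.

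1. On average, the MDS code cannot finish much before $\tau$. This follows by leaving out one worker and applying a tangent-line bound (Lemma 1).
2. At time $\tau$, each group is short of its quota by about one binomial standard deviation at most. Its unfinished workers quickly supply the missing results (Lemma 2).

Applied to a single group, the first observation also locates the optimal allocation, so no optimization problem has to be solved. Theorem 1 collects the resulting bounds for all $1\le k<n$. Theorem 2 deduces the result of [1] when $L$ and the speed parameters are fixed and $k$ and the group sizes are of order $n$.

### B. Related Works

The model, the code, the allocation equations and the asymptotic theorem are due to [1], which contains the only earlier proof known to us. That proof starts from the asymptotic representation and normality of central order statistics. It exchanges limits with expectations and maxima for two groups, and extends this to $L$ groups by induction. A second induction places the MDS time between the earliest and latest group times. A convexity argument and a case analysis then determine the allocation. We use none of these steps.

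Kim, Park and Choi [3] treat a related allocation problem, again through asymptotic normality of order statistics. Reisizadeh et al. [4] analyze a different code for heterogeneous workers. They already use the time at which the expected number of returned results reaches its target, and combine it with high-probability and tail estimates.

Our tools are classical. For identically distributed samples, Lemma 1 follows from the Jensen bound on expected order statistics [5], [6]. The standard leave-one-out device lets us dispense with identical distributions. Medians of heterogeneous order statistics are compared with the averaged distribution in [7], [8]. Lemma 2 uses the exponential spacings of Rényi [9], which also underlie [2]. Our contribution is the short route from these tools to the theorem. No result of these papers is assumed.

### C. Notations

We write $[L]=\{1,\dots,L\}$, $x^+=\max(x,0)$ and $\|\boldsymbol x\|_1=\sum_i|x_i|$. The smallest and largest of $\mu_1,\dots,\mu_L>0$ are $\mu_{\min}$ and $\mu_{\max}$.

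## II. System Model and Target Problem

### A. System Model

There are $n=n_1+\dots+n_L$ workers, of which $n_i\ge1$ form group $i$. The job consists of $k$ tasks. Completion times are independent, and in group $i$ they are exponential with rate $k\mu_i$. We multiply all times by $k$, so that the rate in group $i$ becomes $\mu_i$. The letter $T$ denotes original times, and $X=kT$ denotes rescaled times.

The $(n,k)$ MDS code finishes at the $k$th smallest of all completion times, denoted by $X_{\rm MDS}$.

An *allocation* is an integer vector $\boldsymbol k=[k_1,\dots,k_L]$ with $0\le k_i\le n_i$ and $\sum_ik_i=k$. Let $X^{(i)}$ be the $k_i$th smallest completion time in group $i$, with $X^{(i)}=0$ if $k_i=0$. The group code finishes at
$$X_{\rm G}(\boldsymbol k)=\max_{i\in[L]}X^{(i)}.$$
By then at least $k$ workers have finished, so every allocation satisfies
$$X_{\rm MDS}\le X_{\rm G}(\boldsymbol k).\tag{1}$$

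### B. Target Problem

Fix $L$ and $\mu_1,\dots,\mu_L$, and let $n\to\infty$ with $k=\Theta(n)$ and all $n_i=\Theta(n)$. Theorem 3 of [1] makes two assertions. First, the asymptotically optimal allocation $\boldsymbol k^*$ is obtained by solving
$$k_i^*+\sum_{j\ne i}n_j\left(1-\Big(1-\frac{k_i^*}{n_i}\Big)^{\mu_j/\mu_i}\right)=k,\qquad i\in[L],\tag{2}$$
and rounding if necessary. Second,
$$\lim_{n\to\infty}\mathbb E[T_{\rm G}(\boldsymbol k^*)]=\lim_{n\to\infty}\mathbb E[T_{\rm MDS}].\tag{3}$$

Because the original rates grow with $k$, both sides of (3) are zero. We therefore also prove the stronger statement that the *ratio* of the two expectations tends to one.

If $k=n$, then $k_i=n_i$ is both the only allocation and the only solution of (2) with $0\le k_i^*\le n_i$, and the two codes finish simultaneously. From now on we assume $1\le k<n$.

## III. Optimal Computing Time Analysis

The expected number of workers finished by time $t$ is
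$$m(t)=\sum_{i\in[L]}n_i(1-e^{-\mu_it}).$$
This function increases continuously and strictly from $0$ towards $n$. Hence there is a unique $\tau>0$ with $m(\tau)=k$. Define
$$k_i^*=n_i(1-e^{-\mu_i\tau}),\qquad s_i=n_i-k_i^*=n_ie^{-\mu_i\tau}.\tag{4}$$
These are the expected numbers of finished and unfinished workers in group $i$ at time $\tau$. In particular, $\sum_ik_i^*=k$ and $\sum_is_i=n-k$.

The following lemma supplies every lower bound we need.

**Lemma 1.** *Let $W$ be a set of workers, and let $m_W(t)$ be the expected number of them finished by time $t$. For $1\le r\le|W|$, let $Z$ be the $r$th smallest completion time in $W$. Then*
$$r-1\le m_W(\tau)+m_W'(\tau)\,\big(\mathbb E[Z]-\tau\big).$$

*Proof.* Let worker $w$ have completion time $X_w$ with distribution function $F_w$. The function $m_W=\sum_{w\in W}F_w$ is concave on $[0,\infty)$, so it lies below its tangent at $\tau$. It therefore suffices to show that $\mathbb E[m_W(Z)]\ge r-1$. This is trivial for $r=1$.

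For $r\ge2$, let $Y_w$ be the $(r-1)$th smallest completion time in $W\setminus\{w\}$. Then $Y_w\le Z$, and $Y_w$ is independent of $X_w$. Ties have probability zero, and $X_w<Y_w$ holds exactly when $w$ is among the first $r-1$ workers of $W$ to finish. Hence
$$r-1=\sum_{w\in W}\Pr[X_w<Y_w]=\sum_{w\in W}\mathbb E[F_w(Y_w)]\le\mathbb E[m_W(Z)].\qquad\blacksquare$$

Take $W$ to be all workers and $r=k$. Since $m(\tau)=k$ and $m'(\tau)=\sum_i\mu_is_i\ge\mu_{\min}(n-k)$, we obtain
$$\mathbb E[X_{\rm MDS}]\ge\tau-\frac1{\mu_{\min}(n-k)}.\tag{5}$$

## IV. Computing Time Analysis of Group Codes

### A. Upper Bound for an Arbitrary Allocation

We next bound the time that the groups still need after $\tau$.

**Lemma 2.** *Every allocation $\boldsymbol k$ satisfies*
$$\mathbb E[X_{\rm G}(\boldsymbol k)]\le\tau+\sum_{i\in[L]}\frac{(k_i-k_i^*)^++\sqrt{s_i}}{\mu_i(n_i-k_i+1)}.$$

*Proof.* Let $N_i$ be the number of workers in group $i$ finished by time $\tau$. It is binomial with mean $k_i^*$ and variance at most $s_i$. The expected number of missing results is therefore
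$$\mathbb E[(k_i-N_i)^+]\le(k_i-k_i^*)^++\mathbb E|N_i-k_i^*|\le(k_i-k_i^*)^++\sqrt{s_i}.$$

Given $N_i$, the residual times of the unfinished workers are independent exponentials of rate $\mu_i$, by memorylessness. When $b$ workers of the group have finished, the next result takes mean time $1/(\mu_i(n_i-b))$. Thus
$$\mathbb E\big[(X^{(i)}-\tau)^+\mid N_i\big]=\sum_{b=N_i}^{k_i-1}\frac1{\mu_i(n_i-b)}\le\frac{(k_i-N_i)^+}{\mu_i(n_i-k_i+1)},$$
where the sum is empty if $N_i\ge k_i$. Now take expectations in $X_{\rm G}(\boldsymbol k)\le\tau+\sum_i(X^{(i)}-\tau)^+$. $\blacksquare$

### B. The Optimal Allocation

A *rounding* of $\boldsymbol k^*$ is an allocation $\hat{\boldsymbol k}$ with $|\hat k_i-k_i^*|<1$ for all $i$. One always exists: round every entry down, then raise enough of the non-integer entries by one to restore the sum $k$. If $\boldsymbol k^*$ is integral, it is its own rounding. Put
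$$s=\max\Big(1,\min_{i\in[L]}s_i\Big),\qquad\varepsilon=\frac1{\mu_{\min}\sqrt s}.$$

**Theorem 1.** *In the model of Section II-A, let $1\le k<n$.*

*(a) For each $i$, the number $k_i^*$ in (4) is the unique real solution of (2) in $[0,n_i]$.*

*(b) Every rounding $\hat{\boldsymbol k}$ satisfies*
$$\tau-\varepsilon\le\mathbb E[X_{\rm MDS}]\le\mathbb E[X_{\rm G}(\hat{\boldsymbol k})]\le\tau+2L\varepsilon.$$

*(c) If an allocation satisfies $\mathbb E[X_{\rm G}(\boldsymbol k)]\le(1+\delta)\tau$ with $\delta\ge0$, then $\|\boldsymbol k-\boldsymbol k^*\|_1\le2(L+\delta n)$.*

*Proof.* (a) The value $n_i$ is not a solution, because $k<n$. Any other candidate equals $n_i(1-e^{-\mu_it})$ for a unique $t\ge0$, and this substitution turns (2) into $m(t)=k$.

(b) The first inequality follows from (5), since $n-k\ge s\ge\sqrt s$. The second is (1). For the third, a rounding has $(\hat k_i-k_i^*)^+\le1$ and $n_i-\hat k_i+1\ge\max(1,s_i)$. Each summand in Lemma 2 is then at most
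$$\frac{1+\sqrt{s_i}}{\mu_i\max(1,s_i)}\le\frac2{\mu_i\sqrt{\max(1,s_i)}}\le2\varepsilon.$$

(c) Apply Lemma 1 to group $i$ with $r=k_i$, and use $X^{(i)}\le X_{\rm G}(\boldsymbol k)$. Since $xe^{-x}\le1$,
$$k_i-k_i^*\le1+\mu_is_i\,\delta\tau=1+\delta n_i\,\mu_i\tau e^{-\mu_i\tau}\le1+\delta n_i.$$
This bound is trivial if $k_i=0$. The differences $k_i-k_i^*$ sum to zero, so $\|\boldsymbol k-\boldsymbol k^*\|_1=2\sum_i(k_i-k_i^*)^+\le2(L+\delta n)$. $\blacksquare$

Part (a) concerns real solutions. For example, [3] reports no solution for $k=200$, $\boldsymbol n=[100,200,300]$ and $\boldsymbol\mu=[3,2,1]$. There is no integer solution in this case, but there is a real one, approximately $[53.26,79.55,67.19]$, and part (b) applies to its roundings.

To reach the asymptotic statement, it remains to check that $\varepsilon$ is small compared with $\tau$.

**Theorem 2** (Theorem 3 of [1], in ratio form). *Fix $L$ and $\mu_1,\dots,\mu_L$. Let $n\to\infty$ with $k<n$, $k=\Theta(n)$ and all $n_i=\Theta(n)$. Let $\hat{\boldsymbol k}$ be any rounding of the solution $\boldsymbol k^*$ of (2), and let $\boldsymbol k^{\rm opt}$ be any allocation minimizing $\mathbb E[T_{\rm G}(\boldsymbol k)]$. Then:*

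*(a) Each of $\mathbb E[T_{\rm MDS}]$, $\mathbb E[T_{\rm G}(\boldsymbol k^{\rm opt})]$ and $\mathbb E[T_{\rm G}(\hat{\boldsymbol k})]$ equals $(1+o(1))\,\tau/k$. In particular, their ratios tend to one, and (3) holds with $\boldsymbol k^*$ rounded to $\hat{\boldsymbol k}$.*

*(b) $\|\boldsymbol k^{\rm opt}-\boldsymbol k^*\|_1=o(n)$. The same holds for any allocations whose expected time is within a factor $1+o(1)$ of the minimum.*

*If $\limsup k/n<1$, the relative errors in (a) are $O(n^{-1/2})$ and $\|\boldsymbol k^{\rm opt}-\boldsymbol k^*\|_1=O(\sqrt n)$.*

*Proof.* From $\sum_in_ie^{-\mu_i\tau}=n-k$ we get
$$\frac1{\mu_{\max}}\log\frac n{n-k}\le\tau\le\frac1{\mu_{\min}}\log\frac n{n-k}.\tag{6}$$
Thus $\tau$ is bounded away from zero and is $O(\log n)$. If $\mu_{\max}\tau\le\frac12\log n$, then $s_i\ge n_i/\sqrt n$, so $\varepsilon=O(n^{-1/4})$. Otherwise $\varepsilon\le1/\mu_{\min}$ gives $\varepsilon/\tau=O(1/\log n)$. In both cases $\varepsilon/\tau\to0$.

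By (1) and optimality, $\mathbb E[X_{\rm G}(\boldsymbol k^{\rm opt})]$ lies between $\mathbb E[X_{\rm MDS}]$ and $\mathbb E[X_{\rm G}(\hat{\boldsymbol k})]$. Theorem 1(b) now gives (a), and (3) follows because $\tau/k\to0$. Theorem 1(c) with $\delta=o(1)$ gives (b).

If $\limsup k/n<1$, then $\tau$ is bounded by (6). Hence $s=\Theta(n)$ and $\varepsilon/\tau=O(n^{-1/2})$. Apply Theorem 1(b), and Theorem 1(c) with $\delta=2L\varepsilon/\tau$. $\blacksquare$

Allocations in [1] have positive entries. This restriction does not affect Theorem 2, because $k_i^*=\Theta(n)$ makes every rounding positive for large $n$.

The rescaled times also have a common nonzero limit when $n_i/n\to\alpha_i>0$ and $k/n\to\rho\in(0,1)$. In that case $\tau$ is bounded by (6), and each of its limit points solves $\sum_i\alpha_ie^{-\mu_it}=1-\rho$. This equation has a unique root, which is positive. By Theorem 2(a), both $k\,\mathbb E[T_{\rm MDS}]$ and $k\,\mathbb E[T_{\rm G}(\hat{\boldsymbol k})]$ converge to it.

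## V. Conclusion

For independent exponential completion times, the asymptotic optimality of group codes follows from two elementary estimates around a single deterministic time. A leave-one-out count bounds the MDS time from below and locates the optimal allocation. A binomial variance and memorylessness bound the group-code time from above. Together they recover the theorem of Kim, Sohn and Moon under its original assumptions, with explicit error bounds at finite $n$.
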